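# The sign and size of the choice titration bias at every learning rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A titration experiment estimates a utility equivalence point by adjusting one reward in steps of size $\delta$ according to a subject's choices. Steele-Feldman and Anderson (2013) proved that the estimate is biased upward when utility is suitably curved and the subject remembers only the last reward. We treat their full learning model, with any learning rate $m\in(0,1]$. Under curvature and regularity conditions, and for all steps below a threshold that does not depend on $m$, the bias is positive and of exact order $\min\{1,\delta+\delta^2/m\}$. We find its leading term when $\delta^2/m$ tends to zero, and its limit when $\delta^2/m$ tends to a positive constant. We also show that memory creates a bias for affine utility. As a consequence, the restriction on the step cannot be dropped in general, and the last-sample bias is not always a lower bound.

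## Introduction

A pigeon offered a little grain now or more grain later will wait if the delay is short enough. The titration procedure (Mazur, 1984) looks for the delay at which the two offers are equally good. It lengthens the delay when the bird waits, shortens it when the bird does not, and reports the long-run average. Reward amounts can be titrated in the same way.

Steele-Feldman and Anderson (2013; SFA below) showed that this average can miss its target even when the subject favors neither option. For difference-based choice, their Theorems A.1 and A.2 give a positive bias when utility is strictly concave in amount or strictly convex in delay. Their Theorem A.3 says that affine utility gives no bias beyond that caused by an asymmetric range. The same statements hold for ratio-based choice with log-utility in place of utility. All three assume learning rate $m=1$, which makes the experiment a birth-death chain. For $m<1$, SFA relied on simulations, attributed the growth of the bias partly to Jensen's inequality, and proposed the bias at $m=1$ as a lower bound.

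Related results do not settle the case $m<1$. Oron (2008) studied the stationary bias of up-and-down designs with memoryless responses. Allmeier and Gast (2024) computed the first-order bias of stochastic approximation with one small step size. The closest work allows two step sizes. In our notation, Lamouri, Baudry and Gast (2026) bound the bias by $O(m+\delta^2/m^2)$ for bounded, strongly monotone recursions. Madhusudanarao and Singh (2026) obtain an expansion containing a $\delta^2/m$ term, assuming exogenous noise and a stationary moment bound. Both bias results require $\delta/m$ to be small. Long memories lie at the opposite extreme, where the titrating value overshoots, oscillates and reaches the end of its range.

In this paper we determine the sign and order of the bias with no relation imposed between $\delta$ and $m$. The next section specifies the learning model. We then describe the procedure, state four theorems, and apply them to hyperbolic discounting. Proofs are in the Appendix.

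## Reinforcement Learning Models

### Modeling Framework

We use SFA's three-part model. The subject chooses between a fixed standard option and an adjusting option, whose titrating dimension has value $\tau\in[0,M]$. The ceiling $M$ may be infinite. Set $\sigma=1$ if the dimension is attractive (amount) and $\sigma=-1$ if it is unattractive (delay).

### Utility functions

The utility function (UF) $U(\tau)$ is non-negative and Lipschitz, and $\sigma U$ is strictly increasing. The standard has utility $U(\tilde\tau)$, where $\tilde\tau\in(0,M)$ is the utility equivalence point. We assume that $U$ is $C^2$ near $\tilde\tau$ and that $U'(\tilde\tau)\ne0$.

### Estimators

The standard never changes, so we take its estimator to be exact. After every trial on the adjusting option, forced or chosen, the estimator of that option is updated by the exponentially weighted moving average

$$\hat u\leftarrow \hat u+m\,(U(\tau)-\hat u).$$

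We write $\rho=1-m$.

### Choice functions

The adjusting option is chosen with probability $C(\hat u,U(\tilde\tau))$. The choice function (CF) is proper: it is strictly increasing in its first argument, and $C(z,z')=1-C(z',z)$. We assume that $z\mapsto C(z,U(\tilde\tau))$ is continuous, and is $C^2$ with positive derivative near $U(\tilde\tau)$. If $U$ is unbounded, we also assume that it is Lipschitz in $\log z$.

For every $\gamma>0$, these conditions hold for the difference-based Boltzmann CF $1/(1+\exp((z'-z)/\gamma))$ and the ratio-based generalized matching CF $1/(1+(z'/z)^{1/\gamma})$.

## Analyzing Titration Experiments

### Mazur's Titration Procedure

A block has $T=2f+2$ trials: $f\ge1$ forced trials on each option, followed by two choice trials. The value $\tau\in\{0,\delta,2\delta,\dots\}$ then changes by $-\sigma\delta$ if the adjusting option was chosen twice, and by $\sigma\delta$ if the standard was chosen twice. Otherwise it stays put. A step that would leave $[0,M]$ is cancelled.

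Amounts and delays can be treated together in the coordinates

$$x=\tau-\tilde\tau,\qquad y=\sigma(\hat u-U(\tilde\tau)),$$

$$u(x)=\sigma\big(U(\tilde\tau+x)-U(\tilde\tau)\big),\qquad g(y)=\sigma\big(2C(U(\tilde\tau)+\sigma y,U(\tilde\tau))-1\big).$$

Both $u$ and $g$ are increasing and vanish at zero. Put $F=g\circ u$.

### Titration bias

The pair $(x,y)$ at the start of each block is a Markov chain. The titration bias $\Delta$ is the mean of $x$ under a stationary law. Our theorems hold for every stationary law. By Proposition 1, they therefore cover every limit point of the expected time average of $x$, from any starting state.

Taking $M=\infty$ gives SFA's total bias. For $m=1$ and integer $\tilde\tau/\delta$, taking $M=2\tilde\tau$ gives a positive multiple of what they call the robust bias.

### Analytic Results

Write $S=\delta+\delta^2/m$. The first theorem is our main result.

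**Theorem E.1.** Suppose that $u$ is concave and $F''(0)<0$. There are constants $\delta_0,c_-,c_+>0$ such that, for all $\delta\le\delta_0$ and all $m\in(0,1]$:

(a) If $U''(\tilde\tau)\neq0$, then
$$c_-\min\{1,\delta+\delta^2/m\}\le\Delta\le c_+\min\{1,\delta+\delta^2/m\}.$$

(b) If $U''(\tilde\tau)=0$ and $M=\infty$, then $\Delta\ge c_-\delta$.

Concavity of $u$ means that utility is concave in amount or convex in delay. The condition $F''(0)<0$ is the local form of SFA's curvature condition. It says $\sigma U''(\tilde\tau)<0$ for a difference-based CF, and $\sigma(\log U)''(\tilde\tau)<0$ for a ratio-based CF.

The next two theorems need no concavity.

**Theorem E.2.** As $S\to0$, whatever the ratio $\delta/m$,

$$\Delta=-\frac{F''(0)}{8F'(0)^2}\,\delta-\frac{U''(\tilde\tau)}{4T\,U'(\tilde\tau)}\,\frac{\delta^2}{m}+o(S).\tag{1}$$

For slower learning, define

$$V(x)=\int_0^xu,\qquad H(x,v)=V(x)+\tfrac12v^2,\qquad H_*=\min\{V(-\tilde\tau),V(M-\tilde\tau)\},$$

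$$\mathcal A(t)=\iint_{H\le t}dx\,dv,\qquad \mathcal B(t)=\iint_{H\le t}u'(x)\,dx\,dv .$$

**Theorem E.3.** Let $U$ be $C^1$ on its range. If $\delta\to0$ and $\delta^2/m\to\lambda\in(0,\infty)$, then $\Delta$ converges to the mean of $x$ under the probability density proportional to

$$\exp\Big(-\frac{2T}{\lambda}\int_0^{H(x,v)}\frac{\mathcal A(t)}{\mathcal B(t)}\,dt\Big)\,\mathbf 1\{H(x,v)\le H_*\}.\tag{2}$$

In particular, the limit does not depend on the CF.

**Theorem E.4.** Let $U$ be affine, and let the CF be difference-based with $g$ of class $C^5$ near zero. For each fixed $m\in(0,1)$,

$$\Delta=-\sigma\kappa F'(0)\,\delta^2+O(\delta^{5/2}),$$

where $\kappa=\kappa(m,T)$, given in Eq. (23), is strictly positive. Moreover, for each $m<1$ and each sufficiently small $\delta$, some smooth, increasing, strictly concave UF has $\Delta<0$ under the Boltzmann CF.

### Magnitude of the bias

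Consider the hyperbolic UF $A/(1+\alpha D)$ for amount $A$ and delay $D$. The leading terms of the bias are as follows. The first entry comes from Theorem E.4, at fixed $m<1$, and the others from Eq. (1).

| Titrated | Boltzmann | Generalized matching |
|---|---|---|
| Amount | $-\dfrac{\kappa\delta^2}{2\gamma(1+\alpha D)}$ | $\dfrac{\gamma\delta}{4}$ |
| Delay | $\dfrac{\gamma(1+\alpha\tilde\tau)\delta}{2A}+\dfrac{\alpha\delta^2}{2Tm(1+\alpha\tilde\tau)}$ | $\dfrac{\gamma\delta}{4}+\dfrac{\alpha\delta^2}{2Tm(1+\alpha\tilde\tau)}$ |

These formulas agree with two patterns that SFA found numerically at $m=1$. The matching bias is nearly constant, while the Boltzmann delay bias grows linearly with the standard.

### Comparison with the last-sample results

Memory changes SFA's conclusions in three ways.

First, Theorem E.4 with $M=2\tilde\tau$ shows that their Theorem A.3 fails for every $m<1$. It also shows that their Theorem A.1 cannot be extended to any $m<1$ without restricting the step.

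Second, log-concavity is no longer enough for ratio-based choice. Take $U(\tau)=\tau^2$ on $[0,2\tilde\tau]$ with generalized matching. Eq. (1) gives $\Delta=\gamma\delta/8-\delta^2/(4T\tilde\tau m)+o(S)$, which is negative for $m=\delta^{3/2}$ and small $\delta$. So the concavity hypothesis of Theorem E.1 cannot simply be omitted.

Third, the proposed lower bound is correct to the order of Eq. (1) when $u$ is concave, but it is false as an exact statement. Take hyperbolic utility, adjusting amounts, Boltzmann choice, $M=\infty$ and integer $\tilde\tau/\delta$. The bias is positive at $m=1$, by SFA's Eq. (19) and Theorem A.3. It is negative for fixed $m<1$ and small $\delta$. The effect is slight: $\kappa\approx0.015$ at $m=1/2$, $T=4$.

## Discussion

Under the conditions of Theorem E.1(a), shrinking the step removes the bias if and only if $\delta/\sqrt m\to0$. The memory term overtakes the last-sample term when $m$ is of order $\delta$, and the bias levels off when $m$ is of order $\delta^2$.

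At $m=1$, SFA's theorems need neither smoothness nor small steps, and in that respect they remain stronger than ours. We do not know whether the step restriction is necessary for adjusting delays. For $m\ll\delta^2$ we determine the order of the bias but not its limit.

## Appendix

The proofs view the experiment as a weakly damped oscillator. They borrow two standard devices. One is the use of an energy together with a position-velocity product as test functions (e.g. Mattingly, Stuart & Higham, 2002). The other is averaging over energy levels (Kramers, 1940; Freidlin & Wentzell, 2012).

Except in the proof of Theorem E.4, the symbols $\lesssim$, $O$ and $o$ refer to $\delta\to0$ and are uniform in $m$ and in the stationary law. The CF enters only through $g$, so $c$ and $C$ now denote positive constants.

Write $\langle Z\rangle$ for a stationary mean and $\langle Z;B\rangle=\langle Z\mathbf 1_B\rangle$. A superscript $+$ marks the next block, and $\mathcal LZ=E[Z^+-Z\mid x,y]$. Without arguments, $u$ and $g$ mean $u(x)$ and $g(y)$.

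### Dynamics of a single block

Let $K$ be the Lipschitz constant of $u$. Fix $\eta_0>0$ so that $u$ and $g$ are $C^2$ with positive derivative on a neighborhood of $[-3\eta_0,3\eta_0]$. Put

$$e=u(x)-y,\qquad \bar y=y-u(-\tilde\tau),\qquad \Gamma=y\,g(y).$$

We will often use

$$\min(x^2,|x|)\lesssim V\le xu,\qquad u^2\le2KV,\qquad \Gamma\asymp\min(y^2,|y|).$$

Let $y_1,y_2$ be the values of $y$ at the two choice trials. Each of $y_1,y_2,y^+$ has the form

$$y+\ell e,\qquad m\le\ell\le\min(1,Tm).\tag{3}$$

Code choice $i$ as $\xi_i=\sigma$ for the adjusting option and $\xi_i=-\sigma$ for the standard. Its conditional mean is $g(y_i)$. With $\xi=(\xi_1+\xi_2)/2$,

$$x^+-x=\delta(-\xi+R),$$

where $R=1$ for a step cancelled at the floor, $R=-1$ for one cancelled at the ceiling, and $R=0$ otherwise. Let $\bar g$ and $r$ be the means of $\xi$ and $R$ given $(x,y)$. Then $-ur=|ur|\asymp|r|$.

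**Proposition 1.** Stationary laws exist, and each has an exponential moment. From any starting state, every limit point of the expected time average of $x$ is a stationary mean. Under a stationary law, $y$ lies in the closed range of $u$ and

$$m|e|\le K\delta,\qquad me^2\le4K\delta\bar y+4K^2\delta^2m,\qquad \langle|y|^p\rangle\le T\langle|u|^p\rangle\quad(p=1,2).\tag{4}$$

**Proof.** By (3), the distance from $y$ to the range of $u$ contracts by a factor $\rho$ in each block, and $|e^+|\le\rho|e|+K\delta$. This gives the range statement and the first bound. The second bound follows for $e\le0$, because then $|e|\le\bar y$.

For positive $e$, consider $P=m\max(e,0)^2-4K\delta\bar y$. If $e<K\delta$, then $e^+\le2K\delta$, so $P^+\le4K^2\delta^2m$. If $e\ge K\delta$, then $\bar y^+\ge\bar y+me$ and $e^+\le e+K\delta$, so $P^+-P\le-K\delta me\le-K^2\delta^2m$. Every trajectory therefore satisfies $P\le4K^2\delta^2m$ from some time on. Under a stationary law this holds almost surely.

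Now fix $\delta$ and $m$, and let $M=\infty$. If $x$ is large enough, it has exceeded 1 for so many blocks that $y_1,y_2\ge u(1)/2$. Its bounded increments then have mean bounded above by a negative constant. Hence for some $s>0$ and $\beta<1$,

$$E[\exp(sx^+)\mid x,y]\le\beta\exp(sx)+\text{const}.$$

This holds along stationary trajectories, and at all late times from a fixed start. It gives uniform exponential moments, which are trivial for finite $M$. The transition kernel is weakly continuous, so limit points of the time-averaged laws are stationary, and the means converge with them.

Finally, (3) and convexity give $|y^+|^p\le\rho|y|^p+Tm|u|^p$. Taking means gives the last bound. ∎

Thus $\langle\mathcal LZ\rangle=0$ for every function $Z$ of polynomial growth. We call this *testing with* $Z$.

The variation of $g$ within a block is measured by

$$\omega=\sup_{0\le\ell\le\min(1,Tm)}|g(y+\ell e)-g(y)|,\qquad \mathcal E=(|e|+|y|)\,\omega .$$

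Define

$$w(y)=\frac{1-\rho^f\big(1-m(1+\sigma g(y))/2\big)^2}{m},\qquad G(y)=\int_0^y\frac gw,\qquad h=V(x)+\frac\delta mG(y).$$

Then $1\le w\le T$, $w$ is a 1-Lipschitz function of $g$, $w(0)=T/2+O(m)$, and $G\asymp\Gamma$. Also put

$$n=\delta^{-2}E\big[V(x^+)-V(x)-u(x)(x^+-x)\mid x,y\big]\in[0,K/2].$$

**Proposition 2.** Under a stationary law, $\omega\lesssim m|e|$ and $\mathcal E\lesssim me^2+\delta|y|\lesssim\delta$ on $|y|\le\eta_0$, while $\omega+\mathcal E=o(1)\Gamma$ on $|y|>\eta_0$. Moreover,

$$\mathcal LV=-\delta ug+\delta ur+\delta^2n+O(\delta\mathcal E),\qquad \mathcal LG=meg+O(m\mathcal E),\qquad \mathcal L\!\int_0^y\!\frac1w=me+O(m\mathcal E),\tag{5}$$

$$\mathcal Lh=-\delta\Gamma-\delta|ur|+\delta^2n+O(\delta\mathcal E).\tag{6}$$

**Proof.** By (4), $y$ moves by $O(\delta)$ within a block. The bounds on $|y|\le\eta_0$ follow from (4) and the local smoothness of $g$.

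On $|y|>\eta_0$ we have $\Gamma\gtrsim|y|$, and $\omega=o(1)$ because $g$ is uniformly continuous. It remains to bound $|e|\omega$ when $U$ is unbounded and $|e|\ge1$. In that case $\sigma=1$ and $\hat u\ge\bar y$, so (4) gives $m|e|/\hat u\lesssim\delta/|e|$. The Lipschitz condition in $\log\hat u$ then gives $|e|\omega\lesssim\delta$.

Each choice probability is within $O(\omega)$ of its value at $y$. Hence

$$\bar g=g+O(\omega),\qquad E[\xi^2\mid x,y]=\tfrac12(1+g^2)+O(\omega),\qquad \mathcal Ly=me\,(w(y)+O(\omega)).\tag{7}$$

The functions $g/w$ and $1/w$ vary by $O(\omega)$ between $y$ and $y^+$, so (5) follows. Eq. (6) follows from (5) and $u-e=y$. ∎

### Stationary averages

Let $Y(y)$ be $y$ clipped to $[-2\eta_0,2\eta_0]$. By (3) and (7), $\mathcal LY=mke$ for a function $k(x,y)\in[0,T]$ with these properties: $k=0$ on $|y|>3\eta_0$, and $1\le k=w+O(\omega)$ on $|y|\le\eta_0$.

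Let $\varphi(x)$ have two bounded derivatives, and put $\varphi_j(x)=\sup_{|z-x|\le\delta}|\varphi^{(j)}(z)|$. Testing with $\varphi Y$ and using $|Y|\omega\le\mathcal E$ gives

$$m\langle k\varphi e\rangle=\delta\langle\varphi'Yg\rangle+O\Big(\delta\big\langle\varphi_1\,(|r|+\mathcal E+m|e|)\big\rangle+\delta^2\langle\varphi_2\rangle\Big).\tag{8}$$

The term containing $m|e|$ bounds the product of the two increments.

**Proposition 3.** We have

$$\langle\Gamma+|r|\rangle\lesssim\delta,\quad \langle h\rangle\lesssim S,\quad \langle h(\Gamma+|r|)\rangle\lesssim\delta S,\quad \langle|r|\rangle\lesssim\delta S,\quad \langle\mathcal E\rangle=o(\delta).\tag{9}$$

For each fixed $\eta>0$,

$$\langle\Gamma;|y|>\eta\rangle=o(\delta),\qquad \langle kxu+|x|;\,|x|>\eta\rangle\le C_\eta\,(S^2/\eta+\delta S),\tag{10}$$

where $C_\eta$ is bounded for $\eta\ge1$.

**Proof.** Proposition 2 gives $\mathcal Lh\le-c\delta(\Gamma+|r|)+C\delta^2$, which proves the first bound.

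Next, $|h^+-h|\lesssim\delta(|u|+|e|+\delta)$, and (4) gives $\langle e^2\rangle\lesssim\langle u^2\rangle\lesssim\langle h\rangle$. Testing with $h^2$ therefore yields

$$\langle h(\Gamma+|r|)\rangle\lesssim\delta\big(\langle h\rangle+\delta^2\big).\tag{11}$$

Eq. (8) with $\varphi=x$ gives $\langle kxe\rangle\lesssim\delta^2/m$. Considering $|x|\le1$ and $|x|>1$ separately shows that

$$k|xy|\le\tfrac12kxu+C(1+V)\Gamma.\tag{12}$$

Hence $\langle V;|y|\le\eta_0\rangle\le\langle kxu\rangle\lesssim S+\delta\langle h\rangle$. Also $\langle V;|y|>\eta_0\rangle\lesssim\langle h\Gamma\rangle$ and $(\delta/m)\langle G\rangle\lesssim\delta^2/m$. Adding these gives $\langle h\rangle\lesssim S+\delta\langle h\rangle$, so $\langle h\rangle\lesssim S$.

The third bound is now (11). The fourth follows because $h\gtrsim1$ wherever $r\ne0$. Since

$$m\langle e^2\rangle\lesssim\min(mS,\delta^2/m)\lesssim\delta^{3/2},$$

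Proposition 2 gives $\langle\mathcal E\rangle=o(\delta)$.

On $|y|>\eta$ we have $h\gtrsim\delta/m$, so $\langle\Gamma;|y|>\eta\rangle\lesssim mS$. This is $o(\delta)$ if $m\le\sqrt\delta$. If $m>\sqrt\delta$, then $|e|\lesssim\sqrt\delta$, so $|y|>\eta$ forces $V\gtrsim1$. The same mean is then $O(\delta S)=o(\delta)$.

For the last bound, take a smooth odd $\varphi$ that vanishes on $|x|\le\eta/2$, equals $x$ on $|x|\ge\eta$, and satisfies $0\le\varphi/x\le1$, $\varphi_1\lesssim1$ and $\varphi_2\lesssim1/\eta$. On the support of $\varphi_1$ and $\varphi_2$ we have $V\gtrsim\min(\eta^2,\eta)$. Since $\langle V(\Gamma+|r|+\delta)\rangle\lesssim\delta S$, Eq. (8) gives $\langle k\varphi e\rangle\le C_\eta S^2/\eta$.

Also $k|\varphi y|\le\frac12k\varphi u+C_\eta V\Gamma$, so $\langle k\varphi u\rangle\le C_\eta(S^2/\eta+\delta S)$. Finally, $|x|\le C_\eta(kxu+V\Gamma)$ on $|x|>\eta$. ∎

Put $a=g'(0)$ and $b=u'(0)$, and let $J(x)=bx-u(x)$ be the gap between $u$ and its tangent.

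**Proposition 4.** Uniformly in $m$,

$$\langle\Gamma\rangle+\langle|ur|\rangle=\delta\langle n\rangle+o(\delta),\tag{13}$$

$$b\Delta=\langle J\rangle+\frac{\langle r\rangle}{a}-\frac{g''(0)}{2a^2}\langle\Gamma\rangle+o(\delta).\tag{14}$$

**Proof.** Eq. (13) is the mean of (6). The last formula in (5) gives $\langle e\rangle=o(\delta)$. Therefore both

$$\langle y_1-y\rangle=(1-\rho^f)\langle e\rangle\quad\text{and}\quad\langle y_2-y_1\rangle=\tfrac12m\rho^f\big\langle(1+\sigma g(y_1))e\big\rangle$$

are $o(\delta)$. For the second we also use $m|e|\le K\delta$ and $\langle|g(y_1)|\rangle\to0$.

Now $g(y_i)=g+a(y_i-y)+O(\delta|y|+\delta^2)+o(1)\Gamma$. Testing with $x$ gives $\langle\bar g\rangle=\langle r\rangle$, and hence $\langle g\rangle=\langle r\rangle+o(\delta)$.

The function $g-ay-g''(0)\Gamma/(2a)$ is $O(\Gamma)$ everywhere and $o(\Gamma)$ as $y\to0$. By (9) and (10), its mean is $o(\delta)$. Substituting the resulting value of $\langle y\rangle$ into $b\Delta=\langle J\rangle+\langle y\rangle+\langle e\rangle$ proves (14). ∎

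### Very long memories

In this subsection $\theta=\max(\delta,\sqrt{m/\delta})$, so that $m\le\delta\theta^2$.

**Proposition 5.** If $\delta\to0$ with $m=O(\delta^2)$, then $\liminf\langle|x|\rangle>0$.

**Proof.** Suppose that $\langle|x|\rangle\to0$ along a sequence. Then $\langle|e|\rangle\to0$ by (4), and $\langle\omega\rangle=o(\delta)$ by Proposition 2.

Let $\varphi$ be smooth and nondecreasing, equal to $x$ near zero, with $\varphi'=0$ outside $[-\eta_0,\eta_0]$. Let $Y_\theta$ be $y/\theta$ clipped to $[-1,1]$, and test with $\varphi Y_\theta$. The change in $Y_\theta$ contributes $O(m\langle|e|\rangle/\theta)=o(\delta\theta)$. The second derivative of $\varphi$ contributes $O(\delta^2\langle\varphi_2\rangle)=o(\delta^2)$. Thus $\langle\varphi'gY_\theta\rangle=o(\theta)$. The integrand is non-negative, so $y/\theta\to0$ in probability. Consequently $h_\theta=V+G/\theta^2\to0$ in probability.

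Choose $t_0>0$ so that $h_\theta\le2t_0$ forces $|x|\le\eta_0$. On that set, (5) gives

$$\mathcal Lh_\theta=-\Big(\delta-\frac m{\theta^2}\Big)ug-\frac m{\theta^2}\Gamma+\delta^2n+O(\delta\mathcal E).$$

The first term vanishes unless $\theta=\delta$, in which case $|y|\lesssim\delta$ and the term is $O(\delta^2|u|)$. The second term is $O(\delta^2h_\theta)$. By (7), $n\to b/4$ in probability.

Take a smooth $\Phi$ that is the identity near zero and constant on $[t_0,\infty)$. The increment of $h_\theta$ is $O(\delta)$ whenever one of its endpoints is below $2t_0$, and $\Phi''$ vanishes near zero. Taylor's formula gives $\langle\mathcal L\Phi(h_\theta)\rangle=\delta^2(b/4+o(1))$. This contradicts stationarity. ∎

**Proposition 6.** If $m\le\delta^2$, then $\langle\tau\rangle\lesssim1$.

**Proof.** We may assume $M=\infty$. Let $\psi=\max(\zeta\theta-y,0)$, which is bounded; the constant $\zeta\in(0,1)$ will be fixed below. Until then, only subscripted constants depend on $\zeta$.

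By (3), $\psi^+\le\psi+Cm$ always, and $\psi^+\le\max(\psi-cm,0)$ when $x\ge1$. So the increment of $\psi^{j+1}$ is at most $Cm(\psi^j+m^j)$, and on $x\ge1$ it is at most $-cm\psi^j+Cm^{j+1}$. Therefore

$$\langle\psi^j\rangle\lesssim\langle\psi^j;x<1\rangle+m^j\qquad(j=2,3).\tag{15}$$

On $\psi>0$, Eq. (4) gives $m|e|\lesssim\sqrt{m\delta}\le\delta\theta$, so $y_i=y+O(\delta\theta)$. Since $g(z)/z\asymp1$ on $[u(-\tilde\tau),\eta_0]$,

$$-C(\psi+\theta)\le\bar g\le C\zeta\theta-c\psi\qquad\text{on }\psi>0.\tag{16}$$

If $y\ge\zeta\theta/2$, then (3) gives $y_i\ge\zeta\theta/4$. Otherwise $\psi>\zeta\theta/2$. In both cases

$$\bar g\ge c_\zeta\theta-C_\zeta\psi.\tag{17}$$

Choose a nonincreasing $C^2$ function $\chi\ge0$ that vanishes for large $x$, with $\chi'\le-1$ and $\chi''\le-1$ on $[-\tilde\tau,2]$, and with $|\chi'|\le C$ and $\chi''\le\zeta$ everywhere. On $\psi>0$, an upward step has probability bounded below. Cancelled steps contribute $\delta\chi'r\le0$. So (16) gives

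$$\mathcal L\chi\le C\zeta\delta\theta-c\delta(\psi+\delta)\mathbf 1\{x<1\}\qquad\text{on }\psi>0.$$

The increment of $\chi\psi^2$ is at most $\psi^2(\chi^+-\chi)+C_\zeta m(\psi+m)$. Taking means and using (15),

$$\langle\psi^3\rangle+\delta\langle\psi^2\rangle\le C\zeta\theta\langle\psi^2\rangle+C_\zeta\frac m\delta\big(\langle\psi\rangle+m\big).$$

Fix $\zeta$ with $C\zeta\le\frac12$. Since $m/\delta\le\theta^2$, Hölder's inequality gives $\langle\psi^3\rangle\lesssim\theta^3$ and $\langle\psi\rangle\lesssim\theta$. It follows that

$$\langle\psi^3+\theta\psi^2\rangle\lesssim\theta m/\delta.\tag{18}$$

Indeed, this is immediate if $\theta^2=m/\delta$. If $\theta=\delta$, absorb the term $C\zeta\theta\langle\psi^2\rangle$ into the left side above.

Next test with $\varphi\psi^2$, where $\varphi$ is smooth and nondecreasing, zero for $x\le2$, and equal to $x-3$ for $x\ge4$. The increment is at most $\varphi^+(-cm\psi+Cm^2)+\psi^2(\varphi^+-\varphi)$. By (16), $\mathcal L\varphi\lesssim\delta(\psi+\theta)$ on $\psi>0$. With (18) this gives $\langle\tau\psi\rangle\lesssim\theta+m\langle\tau\rangle$.

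Finally, $(\tau^+)^2\le(\tau-\delta\xi)^2$ gives $\langle\tau\bar g\rangle\le\delta/2$. By (17),

$$\theta\langle\tau\rangle\lesssim\delta+\langle\tau\psi\rangle\lesssim\theta+m\langle\tau\rangle .$$

Since $m=o(\theta)$, the claim follows. ∎

### Sign and size of the bias

We prove Theorem E.2 first, because Theorem E.1 uses it.

**Proof of Theorem E.2.** When $S\to0$, Eq. (9) shows that $x,y\to0$ in probability and $\langle|r|\rangle=o(\delta)$. So $\langle n\rangle\to b/4$. Eq. (13) and the mean of $\mathcal LV$ give

$$\langle\Gamma\rangle=b\delta/4+o(\delta),\qquad\langle ug\rangle=b\delta/4+o(\delta).$$

Take $\varphi=x$ in (8). By (10), $\langle Yg\rangle=\langle\Gamma\rangle+o(\delta)$. Also $\delta\langle|e|\rangle\lesssim\delta\sqrt S=o(S)$. Hence

$$\langle kxe\rangle=\frac{b\delta^2}{4m}+o(S).$$

Let $B=\{|x|,|y|\le\eta\}$, with $\eta\le\eta_0$ fixed. By (9), (10) and (12), the complement of $B$ contributes $o(S)$ to the means of $kxe$, $ug$ and $J$. On $B$,

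$$kxe=w(0)\Big(bx^2-\frac{ug}{ab}\Big)+O(\eta)(x^2+y^2),$$

and $\langle x^2+y^2;B\rangle\lesssim S$. Using $w(0)=T/2+O(m)$, we obtain

$$\langle x^2;B\rangle=\frac{\delta}{4ab}+\frac{\delta^2}{2Tm}+O(\eta)S+o(S).$$

As $x\to0$, $J=-\frac12u''(0)x^2+o(x^2)$. Insert this into (14) and let $\eta\to0$ after $S\to0$:

$$b\Delta=-\frac{u''(0)}2\Big(\frac{\delta}{4ab}+\frac{\delta^2}{2Tm}\Big)-\frac{g''(0)\,b\,\delta}{8a^2}+o(S).$$

This is (1), because $F'(0)=ab$ and $F''(0)=au''(0)+b^2g''(0)$. ∎

**Proof of Theorem E.1.** (a) Since $|J|\lesssim V$, Eqs. (9) and (14) give $\Delta\lesssim S$. Proposition 6 completes the upper bound.

If the lower bound failed, there would be a sequence with $\delta\to0$ and $\limsup\Delta/\min(1,S)\le0$. Passing to a subsequence, we may assume that either $S\to0$ or $m=O(\delta^2)$.

The first case contradicts (1), whose two coefficients are positive. In the second case, concavity and $u''(0)<0$ give $J\gtrsim\min(x^2,|x|)$. Proposition 5 then keeps $\langle J\rangle$ away from zero. Since (14) gives $b\Delta=\langle J\rangle+O(\delta)$, this is again a contradiction.

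(b) Here $J\ge0$, $r\ge0$ and $g''(0)<0$, so the three explicit terms in (14) are non-negative. If $\limsup\Delta/\delta\le0$ along a sequence, all three are $o(\delta)$. Then (13) gives $\langle n\rangle\to0$.

On the other hand, $y\to0$ in probability, so the conditional probability of an upward step tends to $1/4$. It therefore suffices to show that the slope of $u$ on $[x,x+\delta]$ is bounded below with probability tending to one.

If $J=0$ on $[0,\infty)$, every slope is at least $b$. Otherwise $J(x_1)>0$ for some $x_1>0$, and $\Pr(x>x_1)\le\langle J\rangle/J(x_1)\to0$. The slopes of the strictly increasing concave function $u$ are bounded below on $x\le x_1+1$. In both cases $\liminf\langle n\rangle>0$, a contradiction. ∎

**Proof of Theorem E.3.** Extend $u$ to a strictly increasing, Lipschitz $C^1$ function on the line. Put

$$v=y\sqrt{2a\delta/(Tm)},\qquad \epsilon=\sqrt{aT\delta m/2}\asymp\delta^{3/2}.$$

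By (9), the laws of $(x,v)$ are tight. By (10) with large $\eta$, $x$ is uniformly integrable. It suffices to show that every weak limit $\mu$ has density (2). On bounded sets of $(x,v)$ we have $h=H+o(1)$ and $\Gamma/\delta=Tv^2/(2\lambda)+o(1)$.

*Fast motion.* For smooth, compactly supported $\varphi(x,v)$, Eq. (7) gives

$$\mathcal L\varphi=\epsilon(-v\,\partial_x\varphi+u\,\partial_v\varphi)+o(\epsilon)+O(\delta|r|),$$

and $\delta\langle|r|\rangle=O(\delta^2)=o(\epsilon)$. So $\mu$ is invariant under the flow $\dot x=-v$, $\dot v=u(x)$. It is therefore a mixture of an atom $\mu_0$ at the origin and time averages over the closed orbits $H=t$. An orbit with $t>H_*$ spends positive time outside the allowed range of $x$, so $\mu(H>H_*)=0$.

*Slow motion.* The measures $\delta^{-1}\langle|ur|;h\in\cdot\,\rangle$ have bounded mass. Along a subsequence they converge vaguely to a measure $\beta$ on $[H_*,\infty)$.

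Test with $\Phi(h)$, where $\phi=\Phi'$ is smooth and compactly supported. On bounded sets, $h^+-h=u(x)(x^+-x)+o(\delta)$, and $x$ moves with probability $\frac12-|r|+o(1)$. Dividing by $\delta^2$ and using (6) gives

$$\int\Big[\phi(H)\Big(u'-\frac{2T}\lambda v^2\Big)+\phi'(H)u^2\Big]d\mu=4\int\phi\,d\beta .$$

Taking $\phi$ supported above $H_*$ shows that $\beta$ is concentrated at $H_*$.

By the coarea formula and Green's theorem, the time integrals of $1,v^2,u',u^2$ around the orbit $H=t$ are $\mathcal A',\mathcal A,\mathcal B',\mathcal B$, respectively. Write the law of $H$ on $(0,\infty)$ as $\mathcal A'(t)\,\pi(dt)$. Then

$$\mu_0b\,\phi(0)+\int\Big[(\mathcal B\phi)'-\frac{2T}\lambda\mathcal A\phi\Big]d\pi=4\beta(\{H_*\})\,\phi(H_*).\tag{19}$$

Let $p(t)=\exp(-\frac{2T}\lambda\int_0^t\mathcal A/\mathcal B)$. The bracket in (19) equals $(p\mathcal B\phi)'/p$. So on $(0,\infty)$, the distributional derivative of $\pi/p$ is a multiple of the point mass at $H_*$. Since $\pi$ vanishes above $H_*$, it is a constant multiple of $p(t)\mathbf 1\{t<H_*\}\,dt$.

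Finally, take $\phi(0)=1$ and $\phi(H_*)=0$ in (19). The integral vanishes because $\mathcal B(0)=0$, so $\mu_0=0$. This proves (2). ∎

### Affine utility functions

**Proof of Theorem E.4.** Constants may now depend on $m$. Rescale utility so that $u(x)=x$ and $a=F'(0)$. The CF is balanced and difference-based, so $g(y)=ay+a_3y^3+O(|y|^5)$ for a constant $a_3$.

*Moments.* By (4), $|e|\lesssim\delta$. So for $|x|\ge C\delta$, $\bar g$ has the sign of $x$ and $|\bar g|\gtrsim\min(|x|,1)$. Cancelling a step only reduces $|x^+|$. Hence

$$\mathcal L\cosh(x/\sqrt\delta)\le-\sqrt\delta\,\bar g\sinh(x/\sqrt\delta)+C\delta\cosh(x/\sqrt\delta)\le-\delta\cosh(x/\sqrt\delta)+C'\delta .$$

Thus $\langle|x|^j\rangle\lesssim\delta^{j/2}$ for every $j$, and boundary terms are smaller than every power of $\delta$. Write $\approx$ for equality up to $O(\delta^{5/2})$.

Let $d=x^+-x$, $e_1=x-y_1$, $e_2=x-y_2$ and $e_3=x-y^+$. With

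$$\nu=\rho^f,\qquad q=1-m/2,\qquad Q=q^2+m^2/4,$$

the update rule reads

$$e_{i+1}=(q-\sigma m\xi_i/2)\,e_i,\qquad e_1^+=\nu(e_3+d).\tag{20}$$

For $j=0,2$, Eq. (20) gives $\langle x^je_{i+1}\rangle=q\langle x^je_i\rangle$ and $\langle x^je_1\rangle=\nu\langle x^je_3\rangle$, each up to $O(\delta^{(j+3)/2})$. Since $\nu q^2<1$,

$$\langle e_i\rangle=O(\delta^{3/2}),\qquad\langle x^2e_i\rangle\approx0.\tag{21}$$

The conditional law of $(\xi_1,\xi_2)$ is within $O(|x|+\delta)$ of uniform, so (21) gives $\langle de_3\rangle\approx0$. Also $\langle d^2\rangle\approx\delta^2/2$, and stationarity gives $\langle d\rangle=0$ and $\langle xd\rangle=-\langle d^2\rangle/2$. From (20) and (21) we now obtain

$$\langle xe_{i+1}\rangle\approx q\langle xe_i\rangle,\qquad\langle xe_1\rangle\approx\nu\big(\langle xe_3\rangle+\delta^2/4\big),$$

$$\langle e_{i+1}^2\rangle\approx Q\langle e_i^2\rangle,\qquad\langle e_1^2\rangle\approx\nu^2\big(\langle e_3^2\rangle+\delta^2/2\big).$$

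So $\langle xe_1\rangle\approx X\delta^2$ and $\langle e_1^2\rangle\approx Z\delta^2$, where

$$X=\frac{\nu}{4(1-\nu q^2)},\qquad Z=\frac{\nu^2}{2(1-\nu^2Q^2)}.$$

*The mean.* Taking means in (20) gives $\langle e_1\rangle=\nu\langle e_3\rangle$ and $\langle e_{i+1}\rangle\approx q\langle e_i\rangle-\frac12\sigma ma\langle(x-e_i)e_i\rangle$. Solving these three equations,

$$\tfrac12\langle e_1+e_2\rangle\approx-\sigma\kappa a\delta^2,\tag{22}$$

$$\kappa=\frac{m\big[(1+\nu q)(X-Z)+\nu(1+q)(qX-QZ)\big]}{4(1-\nu q^2)}.\tag{23}$$

By (21), $\langle y_i^3\rangle\approx\langle x^3\rangle$. So $\langle\bar g\rangle\approx0$ becomes

$$a\Delta-\tfrac a2\langle e_1+e_2\rangle+a_3\langle x^3\rangle\approx0.$$

In particular $\Delta=O(\delta^{3/2})$. Testing with $x^3$, and using (7) and $d^3=\delta^2d$, gives $\langle x^2\bar g\rangle\approx\delta\Delta/2\approx0$. But (21) gives $\langle x^2\bar g\rangle\approx a\langle x^3\rangle$. Hence $\langle x^3\rangle\approx0$, and (22) proves the expansion.

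*Positivity of $\kappa$.* Multiply the bracket in (23) by the positive number $4(1-\nu q^2)(1-\nu^2Q^2)/(\nu^3m^2)$. Using $q-Q=\rho m/2$ and $1+Q^2-2q^2=m^2(3+2\rho+\rho^2)/4$, the result is

$$(1+2\nu q+\nu q^2)\Big[\Big(\frac{1-\nu}{\nu m}\Big)^2-\frac{3+2\rho+\rho^2}{4}\Big]+\frac{1-\nu q^2}{m}(1+q)\rho .$$

Since $\nu\le\rho$, the square bracket is at least $\rho^{-2}-3/2$. If $\rho^2\le2/3$, the whole expression is therefore positive.

Otherwise $\rho>0.8$ and $q>0.9$, and the first term is at least $-2$. Since $(1-\nu q^2)/m\ge1+\rho(1+q)/2$, the second term is at least $1.76\times1.9\times0.8>2$. So $\kappa>0$.

*Strictly concave utility.* Fix $m<1$ and a step so small that, for $U(\tau)=\tau$ and Boltzmann choice, every stationary law has $\Delta<0$. Put $U_s(\tau)=\tau+s\log(1+\tau)$, keeping $\tilde\tau$ fixed. The exponential moments in Proposition 1 are uniform for $s\in[0,1]$, and the transition kernel is jointly continuous in $s$ and the state. As $s\to0$, every limit of stationary laws is therefore stationary for $s=0$, and the means converge. Hence $\Delta<0$ for all small $s>0$. ∎
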